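# Counting and Listing the Possible Allocations of Sequential Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential allocation, $n$ agents take turns picking their favourite remaining item out of $m=kn$. The order of turns, or policy, is often known only to lie in a class. We ask how many different allocations the class leaves open, for the five classes of Aziz, Walsh and Xia.

For independent uniformly random rankings, fixed $n\ge2$ and $k\to\infty$, we determine the expected number asymptotically. For arbitrary and for balanced policies it is a constant times a power of $m$ times $e^{2\xi\sqrt m}$, where $\xi$ is the largest zero of the $n$th Hermite polynomial. We find both powers and the ratio of the two constants. For recursively balanced policies it is a constant times $k^{(n-1)/2}$. For strict and for balanced alternation it is $n!-\Theta(k^{-1/n})$. We also show that, for every profile of strict rankings and any number of agents, the possible allocations of each class can be listed with polynomial delay.

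## 1 Introduction

A chair who runs a draft can influence its result through the order in which the agents pick. Fairness rules limit this freedom:

- A *balanced* policy gives every agent the same number of turns.
- A *recursively balanced* policy consists of rounds, with one turn per agent in each.
- A *strict alternation* policy repeats one order in every round.
- A *balanced alternation* policy reverses the order after every round.

Aziz, Walsh and Xia [3] characterized the outcomes of these classes and studied whether a given item or bundle is possible or necessary for an agent. We ask how large the sets of outcomes are. Counting policies does not answer this. There are $(n!)^k$ recursively balanced policies, but for fixed $n$ they turn out to produce only polynomially many allocations on average.

Let $A=\{1,\dots,n\}$ be the agents, with $n\ge2$, and let $I$ be a set of $m=kn$ items. A profile gives each agent a linear order on $I$, and agents pick sincerely. We write $N_{\rm any}$, $N_{\rm bal}$, $N_{\rm rec}$, $N_{\rm str}$ and $N_{\rm alt}$ for the numbers of distinct assignments produced by arbitrary, balanced, recursively balanced, strict alternation and balanced alternation policies. A profile is *random* if its rankings are independent and uniform. In asymptotic estimates $n$ is fixed, and constants may depend on it.

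**Example 1.** Let agent 1 rank $b\succ c\succ d\succ e$ and agent 2 rank $b\succ c\succ e\succ d$. The items $b,c$ can be divided in four ways, and then $d,e$ in three, so $N_{\rm any}=12$. Four of these assignments are balanced. In a recursively balanced policy only the owner of $b$ is in doubt, so $N_{\rm rec}=N_{\rm str}=N_{\rm alt}=2$.

We consider two problems for each class.

1. **Counting:** how many assignments are possible for a random profile?
2. **Listing:** given any profile, output each possible assignment exactly once.

Define the Hermite polynomials by $H_0=1$, $H_1(x)=x$ and $H_{b+1}=xH_b-bH_{b-1}$. Let $\xi$ be the largest zero of $H_n$. Let $v=(v_0,\dots,v_{n-1})$ be the unit vector with $v_b$ a positive multiple of $H_b(\xi)/\sqrt{b!}$, the multiple being the same for all $b$. Put
$$\gamma=\frac{\xi^2}{4}-\sum_{b=0}^{n-1}b\,v_b^2 .$$
For $n=2$ we have $(\xi,\gamma)=(1,-\frac14)$, and for $n=3$ we have $(\xi,\gamma)=(\sqrt3,-\frac5{12})$.

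**Contributions.** Table 1 gives our counting results. For the last three classes we also obtain exact formulas for all $n$ and $k$. The gap between balanced and recursively balanced policies is not caused by rare profiles: with high probability $N_{\rm bal}=e^{\Theta(\sqrt k)}$ and $N_{\rm rec}=k^{\Theta(1)}$ (Theorems 4 and 6).

We solve the listing problem with polynomial delay for all five classes (Theorem 1). This holds although, for the four restricted classes, it is NP-complete to decide whether some assignment on the list gives a specified item to a specified agent [3].

| Policy class | Expected number of assignments | Result |
|---|---|---|
| Arbitrary | $\sim C_n\,m^{\gamma}e^{2\xi\sqrt m}$ | Thm. 2 |
| Balanced | $\sim C_n\sqrt n\left(\frac{3n(n-1)}{4\pi\xi}\right)^{(n-1)/2}m^{\gamma-3(n-1)/4}e^{2\xi\sqrt m}$ | Thm. 3 |
| Recursively balanced | $\sim C'_n\,k^{(n-1)/2}$ | Thm. 5 |
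| Strict alternation | $n!-\Theta(k^{-1/n})$ | Thm. 7 |
| Balanced alternation | $n!-\Theta(k^{-1/n})$ | Thm. 8 |

*Table 1. Random profiles with $n$ fixed and $k\to\infty$. The constants $C_n,C_n'$ are positive; we do not give closed forms for general $n$.*

**Related Work.** Brams and King [7] showed that the outcomes of arbitrary policies are the Pareto optimal assignments, in the item-by-item sense. Thus $N_{\rm any}$ and $N_{\rm bal}$ count Pareto optimal and balanced Pareto optimal assignments. Bouveret and Lemaître [6] studied such allocations under additive utilities, partly by experiment. For one item per agent, Asinowski, Keszegh and Miltzow [1] bounded the worst-case numbers of reachable items and item sets. Random profiles have been used to compare the expected welfare of policies [5, 10]. We know of no earlier estimates of the number of outcomes of the four restricted classes with several items per agent.

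For two agents, Lemma 1 below gives the Laguerre recurrence, whose solution is $\mathbb E N_{\rm any}=\sum_s\binom ms/s!$. This is also the expected number of increasing subsequences of a random permutation. Lifschitz and Pittel [11] showed that it is asymptotic to $m^{-1/4}e^{2\sqrt m}/(2\sqrt{\pi e})$. So the case $n=2$ of Theorem 2 is their result in another form.

Several of our tools are borrowed. Inclusion–exclusion over first moves goes back to Cartier and Foata [8], and the sign identity in Lemma 2 is a case of Stanley's reciprocity theorem [13]. Lemma 3 uses the proximity search method of Conte and Uno [9]. Lemma 5 is a version of the discrete Levinson argument [4]. Standard facts about Hermite polynomials are in [14].

## 2 Identities for Outcomes of Sequential Allocation

We use the following observation throughout.

**Remark 1.** In a uniform ranking, the positions of a fixed set of items are independent of the relative order of the other items. Hence, if we condition on an event determined by those positions and then delete the set, the remaining profile is again random.

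Let $d(r,s)=r(r-1)\cdots(r-s+1)/r^s$. This is the probability that $s$ agents have distinct favourites among $r$ items.

Take a random profile on $r$ items and a set $B\subseteq A$ of *blocked* agents. Consider the outcomes of arbitrary policies in which no blocked agent receives her favourite item. Give an outcome with bundle sizes $k_1,\dots,k_n$ the weight $x_1^{k_1}\cdots x_n^{k_n}$, and let $F_r(B)$ be the expected total weight. Put $F_r=F_r(\emptyset)$ and $F_0(B)=1$. Then $\mathbb EN_{\rm any}=F_m(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$, and $\mathbb EN_{\rm bal}$ is the coefficient of $(x_1\cdots x_n)^k$ in $F_m$.

**Lemma 1.** *For $r\ge1$ we have $F_r(A)=0$ and*
$$F_r(B)=\sum_{S\subseteq B}(-1)^{|S|}d(r,|S|)\Big(\prod_{j\in S}x_j\Big)F_{r-|S|},\tag{1}$$
*where terms with $|S|>r$ are zero. For $j\notin B$,*
$$F_r(B)=F_r(B\cup\{j\})+x_j\sum_{S\subseteq B}r^{-|S|}(1-1/r)^{|B\setminus S|}F_{r-1}(B\setminus S).\tag{2}$$

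*Proof.* The first picker receives her favourite, so $F_r(A)=0$.

An assignment that gives $j$ her favourite item $o$ is an outcome if and only if its restriction to the other items is an outcome. In one direction, let $j$ pick first. In the other, delete $o$ and the turn at which it is taken; no other pick changes.

All agents of $S$ can receive their favourites only when these are distinct. In that case such outcomes correspond to the outcomes on the remaining items. Remark 1 and inclusion–exclusion give (1).

For (2), either $j$ does not receive her favourite $o$, and we block her, or she does, and we delete $o$. In the second case the set $S$ of blocked agents whose favourite was $o$ is released. Each agent of $B$ lies in $S$ independently with probability $1/r$. ∎

For policies with rounds, let $\alpha=(\alpha_1,\dots,\alpha_\ell)$ range over sequences of positive integers with sum $n$. Write $\bar\alpha$ for the reversed sequence, and put
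$$w_\alpha=\frac{(-1)^{n-\ell}\,n!}{\alpha_1!\cdots\alpha_\ell!},\qquad q_\alpha(r)=\prod_{i=1}^{\ell}d(r-\alpha_1-\dots-\alpha_{i-1},\,\alpha_i).$$
With $\kappa_\alpha=\sum_i\binom{\alpha_i}2$, we have, for $r\ge n$,
$$q_\alpha(r)>0,\qquad q_\alpha(r)=1-\kappa_\alpha/r+O(r^{-2}).\tag{3}$$

**Lemma 2.** *Suppose that some rounds are played on a random profile, with $r_t\ge n$ items left at the start of round $t$. Each round uses an order $\rho$ of $A$ or its reverse, according to a fixed pattern. As $\rho$ varies, the expected number of distinct outcomes is*
$$\sum_\alpha w_\alpha\prod_t q_{\alpha^{(t)}}(r_t),$$
*where $\alpha^{(t)}=\alpha$ in rounds that use $\rho$, and $\alpha^{(t)}=\bar\alpha$ in the others.*

*Proof.* Fix an outcome $M$. Each agent must take the $t$th best item of her bundle in round $t$. An order yields $M$ exactly when every item that a picker prefers to her scheduled item is scheduled earlier. Each such requirement either holds for all orders or says that one agent precedes another in $\rho$. So the orders yielding $M$ are the linear extensions of a partial order $Q_M$. This is the observation behind the precedence graphs of [3].

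Call an ordered partition $(A_1,\dots,A_\ell)$ of $A$ *free* if all orders refining it give the same outcome. It is free with outcome $M$ exactly when every strict relation of $Q_M$ leads from a block to a later block. For any partial order, the sum of $(-1)^{n-\ell}$ over such partitions is $1$. This follows by induction: $A_1$ is any nonempty set of minimal elements, and the sum of $(-1)^{|A_1|-1}$ over those sets is $1$. Hence the number of outcomes is the sum of $(-1)^{n-\ell}$ over all free partitions.

A partition is free exactly when the members of each block have distinct favourites every time that block is about to pick. This condition is clearly sufficient. At its first failure, either of two agents can be made to take their common favourite, so it is also necessary. By Remark 1, it has probability $\prod_tq_{\alpha^{(t)}}(r_t)$ for a partition with block sizes $\alpha$. ∎

## 3 General Complexity Results

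An algorithm has *polynomial delay* if the time before its first output, between outputs, and after its last output is polynomial in the input size. In this section the profile and the number of agents are arbitrary.

**Lemma 3.** *Let $T$ be a set of turns, each with a strict ranking of a set of at least $|T|$ items, and let $Q$ be a partial order on $T$. The distinct matchings of turns to items produced by the linear extensions of $Q$ can be listed with polynomial delay.*

*Proof.* For such a matching $\mu$, let $Q_\mu$ be generated by $Q$ and the relations $u'<u$ for which $u$ prefers $\mu(u')$ to $\mu(u)$. The linear extensions of $Q$ that produce $\mu$ are exactly those of $Q_\mu$.

Given a turn $u$ and an item $o$, let $X$ be the largest down-set of $Q_\mu$ containing neither $u$ nor the turn, if any, that receives $o$. If $X$ contains all $Q$-predecessors of $u$, define a *neighbour* of $\mu$ as follows. Run $X$ in an order consistent with $Q_\mu$, then $u$, and then the other turns in an order consistent with $Q$. The resulting matching agrees with $\mu$ on $X$. There are polynomially many neighbours.

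We claim that every matching $\mu^*$ on the list is reachable from $\mu$. Let $u_1,u_2,\dots$ be a linear extension producing $\mu^*$, and let $u_p$ be the first turn on which the two matchings differ. Take $u=u_p$ and $o=\mu^*(u_p)$.

The set $Y=\{u_1,\dots,u_{p-1}\}$ is a down-set of $Q$. Every item that a turn in $Y$ prefers to its own lies in $\mu^*(Y)=\mu(Y)$, so $Y$ is also a down-set of $Q_\mu$. It contains neither $u$ nor the turn receiving $o$. Hence $Y\subseteq X$, and the neighbour is defined.

After $X$ has been run, $o$ is available and every item that $u$ prefers to $o$ is gone. So the neighbour agrees with $\mu^*$ on $u_1,\dots,u_p$. Repeating this step proves the claim.

Now run depth-first search, storing visited matchings in a trie. Output a matching on entry at even depth and on exit at odd depth. This alternating output rule [15] gives polynomial delay. ∎

**Theorem 1.** *For each of the five classes, the possible assignments can be listed with polynomial delay.*

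*Proof.* For arbitrary policies, follow the branching in the proof of (2), never blocking all agents. No branch is empty, since an unblocked agent may take all remaining items. The depth is at most $nm$.

For balanced policies, apply Lemma 3 to $T=A\times\{1,\dots,k\}$, with $(j,t)<(j,t+1)$. For recursively balanced policies, require $(j,t)<(j',t+1)$ for all $j,j'$. Turn $(j,t)$ receives the $t$th best item in $j$'s bundle, so distinct matchings give distinct assignments.

For the alternation classes, recurse over the rounds. Maintain the partial order $Q$ whose linear extensions are the first-round orders consistent with the rounds chosen so far. Use Lemma 3 to list the matchings $\mu$ for the next round, and for each one recurse with $Q_\mu$. In a reversed round, reverse the partial order before and after this step. Every branch has a completion and the depth is $k$, so the delay remains polynomial. ∎

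The algorithms for the four restricted classes store earlier solutions and may use exponential space.

## 4 Arbitrary Policies

We first turn Lemma 1 into a product of $n\times n$ matrices. We keep the variables $x_j\ne0$ because they are needed for balanced policies.

Define a linear functional on polynomials in $u$ by $\Phi_r(u^s)=d(r,s)F_{r-s}$. Put
$$\varepsilon_r=r^{-1/2},\qquad z_r(b)=\Phi_r\big((1-u)^b\big),\qquad y_r(b)=\frac{z_r(b)}{\varepsilon_r^{\,b}\sqrt{b!}},$$
and let $y_r=(y_r(0),\dots,y_r(n-1))$. Then $y_r(0)=F_r$. At $x=\mathbf 1$, equation (1) gives $z_r(b)=F_r(B)\ge0$ for $|B|=b$.

Index matrices by $0,\dots,n-1$. Let $U$ have entries $U_{b,b+1}=\sqrt{b+1}$ and zeros elsewhere, and let $\Delta=U^{\mathsf T}U=\operatorname{diag}(0,\dots,n-1)$. For $h\in\mathbb C^n$, let $U_h$ be $U$ with the entry in position $(n-1,b)$ replaced by $-h_{n-b}\sqrt{b!/(n-1)!}$ for each $b$. Write $e_s$ for the elementary symmetric polynomials.

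**Lemma 4.** *Let $r\ge2$, $\varepsilon=\varepsilon_r$, $\zeta_j=1/x_j-1$ and $h_s=r^{s/2}e_s(\zeta)$. Then*
$$(\mathrm{Id}-\varepsilon U_h)\,y_r=\exp(\varepsilon U^{\mathsf T})\,(1-\varepsilon^2)^{\Delta/2}\,y_{r-1}.$$

*Proof.* Since $d(r,s+1)=(1-1/r)^sd(r-1,s)$, every polynomial $f$ satisfies $\Phi_r(uf(u))=\Phi_{r-1}(f((1-1/r)u))$. Taking $f=(1-u)^b$ gives
$$z_r(b)-z_r(b+1)=\sum_{s=0}^b\binom bs r^{-s}(1-1/r)^{b-s}z_{r-1}(b-s).$$
After rescaling, this becomes
$$y_r(b)-\varepsilon\sqrt{b+1}\,y_r(b+1)=\sum_{s=0}^b\frac{\varepsilon^s}{s!}\sqrt{\frac{b!}{(b-s)!}}\,(1-\varepsilon^2)^{(b-s)/2}\,y_{r-1}(b-s).$$
It remains to eliminate $y_r(n)$. Lemma 1 gives $\Phi_r(\prod_j(1-x_ju))=0$, and $1-x_ju=x_j(\zeta_j+1-u)$. Hence $\sum_{b=0}^nh_{n-b}\sqrt{b!}\,y_r(b)=0$, with $h_0=1$. Substituting gives the last row of $U_h$. ∎

For $p=(\varepsilon,h)$ near $0$, the recurrence therefore reads
$$y_r=(\mathrm{Id}+\varepsilon G(p))\,y_{r-1},$$
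where $G$ is analytic and $G(0,h)=U_h+U^{\mathsf T}$. The first $n-1$ rows of the eigenvector equation for $G(0,h)$, with eigenvalue $g$, force the entries to be proportional to $H_b(g)/\sqrt{b!}$. The last row then says that
$$H_n(g)+h_1H_{n-1}(g)+\dots+h_nH_0(g)=0.\tag{4}$$

In particular, the symmetric matrix $J=G(0)=U+U^{\mathsf T}$ has the $n$ distinct zeros of $H_n$ as its eigenvalues. Its top eigenvector is $v$, whose entries are positive by interlacing. Let $g(p)$ be the analytic eigenvalue of $G(p)$ with $g(0)=\xi$, and put $\lambda(p)=1+\varepsilon g(p)$.

**Lemma 5.** *There are $c,\delta>0$ with the following property. Let $p_r$ be the parameter of Lemma 4 at step $r$, let $r_0<m$, and suppose that $\tau=|p_{r_0}|+\sum_{r_0<r\le m}|p_r-p_{r-1}|\le\delta$. Then*
$$\frac{F_m}{\prod_{r_0<r\le m}\lambda(p_r)}=v_0\,v^{\mathsf T}y_{r_0}+O\Big(\big(\tau+e^{-c(\sqrt m-\sqrt{r_0})}\big)\|y_{r_0}\|\Big).$$

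The proof is in the appendix.

**Theorem 2.** *For random profiles and fixed $n$, there is $C_n>0$ such that $\mathbb EN_{\rm any}\sim C_n\,m^\gamma e^{2\xi\sqrt m}$.*

*Proof.* Set $x=\mathbf 1$, so that $h=0$ and $\tau=O(r_0^{-1/2})$. The vector $y_{r_0}$ is nonnegative and nonzero, so $\|y_{r_0}\|=O(v^{\mathsf T}y_{r_0})$. For every large fixed $r_0$, Lemma 5 gives
$$F_m(\mathbf 1)=v_0\,v^{\mathsf T}y_{r_0}\big(1+O(r_0^{-1/2})+o(1)\big)\prod_{r_0<r\le m}\lambda(\varepsilon_r,0).\tag{5}$$
Since $r_0$ can be arbitrarily large, the ratio of $F_m(\mathbf 1)$ to such a product converges to a positive finite limit.

Expanding Lemma 4 gives $G(\varepsilon,0)=J+\varepsilon K+O(\varepsilon^2)$, where
$$K=U^2+UU^{\mathsf T}+\tfrac12(U^{\mathsf T})^2-\tfrac12\Delta.$$
Thus $g(\varepsilon,0)=\xi+\varepsilon\,v^{\mathsf T}Kv+O(\varepsilon^2)$.

Put $\nu=v^{\mathsf T}\Delta v$. The Christoffel–Darboux identity gives $\sum_{b<n}H_b(\xi)^2/b!=nH_{n-1}(\xi)^2/(n-1)!$, so $v_{n-1}^2=1/n$. Since $UU^{\mathsf T}=\operatorname{diag}(1,\dots,n-1,0)$, it follows that
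$$v^{\mathsf T}UU^{\mathsf T}v=\nu+1-nv_{n-1}^2=\nu.$$
Also $\xi^2=v^{\mathsf T}J^2v=2v^{\mathsf T}U^2v+2\nu$. Hence $v^{\mathsf T}Kv=\frac34\xi^2-\nu$, and
$$\ln\lambda(\varepsilon_r,0)=\frac{\xi}{\sqrt r}+\frac{\xi^2/4-\nu}{r}+O(r^{-3/2}).$$
The sum over $r_0<r\le m$ is $2\xi\sqrt m+\gamma\ln m+\text{const}+o(1)$. ∎

## 5 Balanced Policies

Requiring equal bundle sizes turns out to cost only a polynomial factor.

**Theorem 3.** *For random profiles, fixed $n$ and $m=kn\to\infty$,*
$$\frac{\mathbb EN_{\rm bal}}{\mathbb EN_{\rm any}}\sim\sqrt n\left(\frac{3n(n-1)}{4\pi\xi}\right)^{(n-1)/2}m^{-3(n-1)/4}.$$

The coefficients of $F_m/F_m(\mathbf 1)$ form a probability distribution on vectors of bundle sizes. Its characteristic function is $\psi_m(\theta)=F_m(e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_n})/F_m(\mathbf 1)$. Put
$$\Omega=\Big\{\theta\in\mathbb R^n:\ \sum_j\theta_j=0,\ \ |\theta_j-\theta_{j+1}|\le\pi\text{ for }j<n\Big\},\qquad \sigma^2=\frac{2\xi}{3n(n-1)}.$$
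The next two lemmas are proved in the appendix.

**Lemma 6.** *For fixed $\varphi\in\mathbb R^n$ with $\sum_j\varphi_j=0$, we have $\psi_m(m^{-3/4}\varphi)\to e^{-\sigma^2|\varphi|^2/2}$.*

**Lemma 7.** *There is $c>0$ such that $|\psi_m(\theta)|\le\exp(-c\min\{m^{3/2}|\theta|^2,\sqrt m\})$ for all large $m$ and all $\theta\in\Omega$.*

*Proof of Theorem 3.* The deviation of a size vector from $k\mathbf 1$ is an integer vector with sum zero. The set $\Omega$ is a fundamental domain for the characters of this lattice, and has $(n-1)$-dimensional volume $(2\pi)^{n-1}/\sqrt n$. Fourier inversion gives
$$\frac{\mathbb EN_{\rm bal}}{\mathbb EN_{\rm any}}=\frac{\sqrt n}{(2\pi)^{n-1}}\int_\Omega\psi_m(\theta)\,d\theta.$$
By Lemma 7, the region $|\theta|>m^{-1/2}$ contributes $O(e^{-c\sqrt m})$. On the rest, substitute $\theta=m^{-3/4}\varphi$. Lemmas 6 and 7 and dominated convergence give the asymptotic value $\sqrt n\,(2\pi\sigma^2)^{-(n-1)/2}m^{-3(n-1)/4}$. ∎

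For two agents, combining this with [11] gives $\mathbb EN_{\rm bal}\sim\frac{\sqrt3}{2\pi\sqrt e}\,e^{2\sqrt m}/m$. We next bound the count for a typical profile.

**Theorem 4.** *Fix $n$ and $\delta>0$. With probability tending to one, a random profile satisfies $2^{(1-\delta)\sqrt{2k}}\le N_{\rm bal}\le e^{(2\xi+\delta)\sqrt m}$.*

*Proof.* The upper bound follows from Markov's inequality.

For the lower bound, let agents $3,\dots,n$ take all their turns first. Agents 1 and 2 rank the remaining $2k$ items independently and uniformly. With high probability, $(\frac12+o(1))k$ of these items are in the top $k$ of both agents. Given this set, their orders on it are again independent and uniform.

The longest increasing subsequence of a random permutation of length $s$ has length $(2+o(1))\sqrt s$ in probability [12, 16]. So with high probability both agents rank $o_1\succ\dots\succ o_L$ within their top $k$, for some $L\ge(1-\delta)\sqrt{2k}$.

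For $i=1,\dots,L$, let each of the two agents pick until $o_i$ is her favourite, and then let either one take it. Each agent picks only from her top $k$, so this sequence extends to a balanced policy. The $2^L$ choices give different assignments. ∎

## 6 Recursively Balanced Policies

**Theorem 5.** *For random profiles and all $n,k$,*
$$\mathbb EN_{\rm rec}=\prod_{t=1}^k\sum_\alpha w_\alpha\,q_\alpha(tn).$$
*For fixed $n$, this is asymptotic to $C_n'k^{(n-1)/2}$ for some $C'_n>0$.*

*Proof.* By Lemma 2, a single round with $r$ items available has $f(r)=\sum_\alpha w_\alpha q_\alpha(r)\ge1$ outcomes in expectation. Whether a matching is a possible first round depends only on the positions of its items. Different first rounds give different assignments. Remark 1 and induction on $k$ now give the product formula.

The sign identity in Lemma 2, applied to an antichain, gives $\sum_\alpha w_\alpha=1$. The number $\kappa_\alpha$ counts pairs of agents that share a block. Merging a given pair into one agent shows that its signed contribution is $-1$, so $\sum_\alpha w_\alpha\kappa_\alpha=-\binom n2$. By (3),
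$$f(tn)=1+\frac{n-1}{2t}+O(t^{-2}),$$
and the asymptotic formula follows. ∎

For two agents the product equals $(2k+1)\binom{2k}k4^{-k}\sim2\sqrt{k/\pi}$.

**Theorem 6.** *Fix $n$ and $\delta>0$. With probability tending to one, a random profile satisfies*
$$k^{(n-1)(\ln2)/2-\delta}\le N_{\rm rec}\le k^{(n-1)/2+\delta}.$$

*Proof.* The upper bound is again Markov's inequality.

For a fixed policy, let $X$ count the rounds at whose start two agents share a favourite. By Remark 1 these events are independent, and a round with $r$ items left contributes with probability $1-d(r,n)$. So $X$ has mean $\frac{n-1}2\ln k+O(1)$ and variance at most its mean.

Fix $\delta'>0$ and put $X_0=(\frac{n-1}2-\delta')\ln k$. By Chebyshev's inequality and averaging over policies, for all but an $o(1)$ fraction of profiles at least half of the policies have $X\ge X_0$.

In a round counted by $X$, some agent prefers another agent's item from that round to her own. The matching of that round therefore fixes their relative order. Hence the outcome is produced by at most a $2^{-X}$ fraction of the policies. This gives $N_{\rm rec}\ge2^{X_0-1}$, which suffices for small $\delta'$. ∎

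Optimizing egalitarian welfare over recursively balanced policies is NP-hard even for two agents [2]. Theorems 1 and 5 give the following contrast.

**Corollary 1.** *For fixed $n$ and random rankings, any polynomial-time computable objective can be optimized over the outcomes of recursively balanced policies in expected polynomial time.*

## 7 Strict Alternation Policies

The formula for strict alternation is that of Theorem 5 with the sum and the product exchanged.

**Theorem 7.** *For random profiles and all $n,k$,*
$$\mathbb EN_{\rm str}=\sum_\alpha w_\alpha\prod_{t=1}^kq_\alpha(tn).$$
*For fixed $n$, this equals $n!-\Theta(k^{-1/n})$.*

*Proof.* The formula is Lemma 2. By (3), the product for $\alpha$ is $\Theta(k^{-\kappa_\alpha/n})$. The sequence $(1,\dots,1)$ contributes $n!$. Exactly $n-1$ sequences have $\kappa_\alpha=1$, and each has $w_\alpha=-n!/2$. All other terms are $O(k^{-2/n})$. ∎

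## 8 Balanced Alternation Policies

**Theorem 8.** *For random profiles and all $n,k$,*
$$\mathbb EN_{\rm alt}=\sum_\alpha w_\alpha\prod_{\substack{1\le t\le k\\k-t\text{ even}}}q_\alpha(tn)\prod_{\substack{1\le t\le k\\k-t\text{ odd}}}q_{\bar\alpha}(tn).$$
*For fixed $n$, this equals $n!-\Theta(k^{-1/n})$.*

*Proof.* Apply Lemma 2 with alternating directions. Since $\kappa_{\bar\alpha}=\kappa_\alpha$, the estimates in Theorem 7 are unchanged. ∎

Each alternation class has $n!$ policies. Within either class, all policies therefore give different assignments with probability $1-O(k^{-1/n})$.

## 9 Conclusions

For a fixed number of agents with random rankings, the five classes leave the chair three different amounts of choice. Arbitrary and balanced policies have the same stretched exponential growth rate. Recursive balance reduces the number of outcomes to a polynomial, and alternation reduces it to a constant. In every class and for every profile, the outcomes can be listed with polynomial delay.

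Theorems 4 and 6 do not determine the exact growth rates for a typical profile. We also leave open whether the restricted classes can be listed with polynomial delay in polynomial space.

## Appendix

### Proof of Lemma 5

The eigenvalues of $J$ are simple. So near $0$ there is an analytic invertible matrix $V(p)$ that diagonalizes $G(p)$, with $V(0)$ orthogonal and having first column $v$.

For small $p$, the real part of $g(p)$ exceeds those of the other eigenvalues by a positive constant. Hence
$$\Lambda_r=\frac{V(p_r)^{-1}\big(\mathrm{Id}+\varepsilon_rG(p_r)\big)V(p_r)}{\lambda(p_r)}$$
is diagonal, with first entry $1$ and other entries of modulus at most $1-c\varepsilon_r$.

Put $a_r=V(p_r)^{-1}y_r\big/\prod_{r_0<s\le r}\lambda(p_s)$. Then
$$a_r=\Lambda_r\big(\mathrm{Id}+O(|p_r-p_{r-1}|)\big)a_{r-1}.$$
Since $\|\Lambda_r\|\le1$, we first obtain $\|a_r\|\le e^{O(\tau)}\|a_{r_0}\|$. Summing the errors then gives
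$$a_m=\Lambda_m\cdots\Lambda_{r_0+1}\,a_{r_0}+O(\tau\|a_{r_0}\|).$$
The diagonal product has first entry $1$ and other entries $O(e^{-c(\sqrt m-\sqrt{r_0})})$. Finally, $V(p_r)=V(0)+O(\tau)$ and $F_m=y_m(0)$. ∎

### Proof of Lemma 6

Put $\theta=m^{-3/4}\varphi$ and $x_j=e^{\mathrm i\theta_j}$, so that $\zeta_j=-\mathrm i\theta_j+O(\theta_j^2)$. Since $\sum_j\theta_j=0$,
$$e_1(\zeta)=O(|\theta|^2),\qquad e_2(\zeta)=\tfrac12|\theta|^2+O(|\theta|^3),\qquad e_s(\zeta)=O(|\theta|^s).$$
Uniformly for $r\le m$, the parameters of Lemma 4 therefore satisfy
$$h_2=\tfrac12r|\theta|^2+O(m^{-3/4}),\qquad h_s=O(m^{-3/4})\ \ (s\ne2),\qquad |h|=O(m^{-1/2}).$$

As $r$ grows, each $h_s$ moves monotonically along a ray. Thus $\tau=O(r_0^{-1/2}+m^{-1/2})$ in Lemma 5. For fixed $r_0$, the vector $y_{r_0}$ tends to its value at $x=\mathbf 1$. Dividing the estimate of Lemma 5 by (5) gives
$$\psi_m(\theta)=\big(1+O(r_0^{-1/2})+o(1)\big)\prod_{r_0<r\le m}\frac{\lambda(p_r)}{\lambda(\varepsilon_r,0)}.$$

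Differentiate (4), using $H_n'=nH_{n-1}$ and $\xi H_{n-1}(\xi)=(n-1)H_{n-2}(\xi)$. This yields
$$\frac{\partial g}{\partial h_2}(0)=-\frac{H_{n-2}(\xi)}{H_n'(\xi)}=-\frac{\xi}{n(n-1)}.$$
By analyticity,
$$\ln\frac{\lambda(p_r)}{\lambda(\varepsilon_r,0)}=-\frac{\xi\,|\theta|^2\sqrt r}{2n(n-1)}+O\big(r^{-1/2}m^{-3/4}+r^{-1}m^{-1/2}\big).$$
The errors sum to $O(m^{-1/4})$. Since $\sum_{r\le m}\sqrt r\sim\frac23m^{3/2}$, the main terms sum to $-\sigma^2|\varphi|^2/2+o(1)$. Let $m\to\infty$ and then $r_0\to\infty$. ∎

### Proof of Lemma 7

We write $F_m$ as a sum over paths with nonnegative weights, and then show that many independent parts of a path each make $|\psi_m|$ smaller.

Apply (2) always to the least unblocked agent $j(B)$. Agent $n$ is blocked only when the blocked set becomes $A$, which contributes zero. So we need only states $B\subseteq\{1,\dots,n-1\}$.

Write $B\Rightarrow B'$ if $B'$ arises from $B$ by adding the least missing agent zero or more times. Put
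$$W_r(B,B')=\sum_{S\subseteq B:\ B\setminus S\Rightarrow B'}r^{-|S|}(1-1/r)^{|B\setminus S|}.$$
Unrolling (2) gives
$$F_m=\sum_{\substack{B_m,\dots,B_1\\ \emptyset\Rightarrow B_m}}\ \prod_{r=2}^mW_r(B_r,B_{r-1})\prod_{r=1}^mx_{j(B_r)}.$$
Choose a path with probability proportional to its product of $W$-weights. Then $\psi_m$ is the characteristic function of the vector that counts how often each agent is the picker $j(B_r)$.

Let $\varepsilon=m^{-1/2}$. For $m/2\le r\le m$, define $\widetilde W_r(B,B')=\varepsilon^{|B'|-|B|}W_r(B,B')$. This rescaling multiplies the weights of all paths with given endpoints by the same factor. A term that releases $s$ agents and then blocks $s'$ agents has rescaled weight $\Theta(\varepsilon^{s+s'})$. Therefore:

- the diagonal entries of $\widetilde W_r$ are $1+O(\varepsilon^2)$;
- the other entries are $O(\varepsilon)$;
- an *elementary move*, which releases one agent or blocks $j(B)$, has weight at least $c\varepsilon$.

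Put $L=\lfloor\sqrt m\rfloor$. Choose $\Theta(\sqrt m)$ consecutive segments of $3nL$ steps each within $m/2\le r\le m$. Conditional on the states at their endpoints, the segments are independent.

Consider a segment from $B$ to $B'$. The total rescaled weight of its paths is at most $(1+O(\varepsilon))^{3nL}=O(1)$. One route from $B$ to $B'$ releases all of $B$, blocks $1,\dots,n-1$ in order, and then releases the agents outside $B'$. It uses $q\le3n$ elementary moves.

Give these moves successive windows of $L$ steps. Consider the $L^q$ paths that make each move at one step of its window and otherwise stay put. Each has rescaled weight at least a constant times $L^{-q}$. So the conditional distribution of the segment is at least $\beta$ times the uniform distribution on these paths, for a constant $\beta>0$.

Under this uniform distribution the times of the moves are independent. For any $j<n$, delaying the move from $\{1,\dots,j-1\}$ to $\{1,\dots,j\}$ by one step transfers one pick from agent $j+1$ to agent $j$. The conditional characteristic function of the segment therefore has modulus at most
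$$1-\beta+\beta\left|\frac1L\sum_{s=0}^{L-1}e^{\mathrm is(\theta_j-\theta_{j+1})}\right|\le1-c\min\{1,\ m(\theta_j-\theta_{j+1})^2\}.$$
Here we used $|\theta_j-\theta_{j+1}|\le\pi$ and the standard bound for a geometric sum.

Since $\sum_j\theta_j=0$, some $j$ has $|\theta_j-\theta_{j+1}|\ge c|\theta|$. Multiplying over the $\Theta(\sqrt m)$ segments and averaging over the endpoints proves the lemma. ∎
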